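# A short proof of label consistency in overfitted generalized k-means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the label consistency theorems of Zhang and Amini for generalized k-means with at least as many fitted clusters as true ones. Their three theorems, on exact recovery, approximate recovery and recovery with fake centers, all follow from one argument. We match each estimated center to its nearest true center, and each true center to its nearest estimated center. An averaging inequality shows that the first map is a left inverse of the second, and the label and center bounds can then be read off. The proof uses only the triangle, Minkowski and Markov inequalities, with no auxiliary lemmas or case analysis. It also removes the efficiency assumption on the algorithm and a factor of $K$ from the misclassification bounds.

## 1 Introduction

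Suppose that points $x_1,\dots,x_n$ in a normed space $\mathcal X$ are to be divided into $L$ groups. For a fixed $1\le p<\infty$, generalized k-means looks for centers $\xi=(\xi_1,\dots,\xi_L)$ with a small value of

$$\widehat Q(\xi):=\Big(\frac1n\sum_{i=1}^n\min_{\ell}\|x_i-\xi_\ell\|^p\Big)^{1/p}.\tag{1}$$

A solution $\widehat\xi\in\mathcal X^L$ determines the **estimated labels** $\widehat z_i\in\operatorname{argmin}_\ell\|x_i-\widehat\xi_\ell\|$. The points also carry **true labels** $z_i\in[K]:=\{1,\dots,K\}$, where $K\le L$. In the overfitted case $L>K$, we expect some true clusters to be split. Label consistency then asks that different true clusters not be mixed.

Zhang and Amini [9] proved that every constant-factor approximate minimizer of (1) is consistent in this sense when the true centers are well separated. Their proof of exact recovery rests on three lemmas. The first transfers the cost bound from the data to the true centers. The second, a curvature bound, locates $K$ of the estimated centers by a case analysis on Voronoi cells. The third recovers the labels by two arguments by contradiction, one for these $K$ centers and one for the $L-K$ surplus centers. For approximate recovery, they use a further construction, in the style of [4, 6, 10]. It selects a core of well-fitted points in each true cluster, shows that the cores are nonempty and receive disjoint sets of labels, and extends the resulting partial relabeling. The construction is then repeated for fake centers.

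Short arguments are available for Euclidean k-means with $L=K$. Lei and Rinaldo [6, Lemma 5.3] bound the number of misclassified points. Center accuracy and the correctness of individual labels are treated in [2], [1, Lemma D.1] and, more recently, [7, Lemma D.2] and [3, Lemma A.8]. In that setting, every estimated center is paired with a nearby true center. This is no longer possible when $L>K$, since a surplus center may lie far from all the true ones.

In this paper, we treat all the estimated centers alike. Form the $K\times L$ table of distances between true and estimated centers. Let $\omega$ select a smallest entry in each column, and let $\sigma$ select a smallest entry in each row. If the true centers are $\delta$ apart, each column has at most one entry below $\delta/2$. If the cost is small, each row has at least one. Hence

$$\omega\circ\sigma=\mathrm{id}_{[K]}.$$

This identity makes $\sigma$ injective, which replaces the curvature lemma. It also makes $\omega$ surjective, which replaces the construction of cores. Since $\omega$ is defined on all of $[L]$ from the start, surplus centers need no separate argument, and exact recovery takes one more line. Of the three lemmas in [9], only the application of Minkowski's inequality in the first remains.

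Both maps have precedents. Rohe, Chatterjee and Yu [8, Section 3] regard a point as correctly clustered when its estimated center is nearest to its own population center, and count the exceptions through a half-separation threshold. This is the idea behind $\omega$. The averaging argument that places an estimated center near each true center appears in Kannan and Vempala [5]; see [2, Fact A.2]. This is the idea behind $\sigma$. Our contribution is the observation that composing the two maps proves all three theorems of [9], for every $L\ge K$. The proofs do not invoke any of the cited results.

**Notation.** Let $\pi_k=\frac1n\#\{i:z_i=k\}$ and $\pi_{\min}=\min_k\pi_k$. The true clusters are nonempty, so $\pi_{\min}>0$. For $u\in\mathbb R^n$, write $|u|_p=(\frac1n\sum_i|u_i|^p)^{1/p}$, so that Minkowski's inequality reads $|u+v|_p\le|u|_p+|v|_p$. For a nonempty set $A\subset\mathcal X$, let $\operatorname{dist}(x,A)=\inf_{a\in A}\|x-a\|$. We use (1) for vectors $\xi$ of any length. Ties in every argmin are broken arbitrarily.

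## 2 Main Results

We need only one property of the estimated centers.

**Assumption 1** ($\kappa$-approximation). *The vector $\widehat\xi\in\mathcal X^L$, where $L\ge K$, satisfies $\widehat Q(\widehat\xi)\le\kappa\,\widehat Q(\xi)$ for all $\xi\in\mathcal X^L$.*

This is part of Assumption 1(b) of [9]. That paper also assumes *efficiency*, meaning that no estimated Voronoi cell is empty of data. We do not. Labels and centers are compared as in [9].

**Definition 1.** The misclassification rate of $\widehat z\in[L]^n$ relative to $z\in[K]^n$ is

$$\operatorname{Miss}(z,\widehat z)=\min_{\omega:[L]\to[K]\text{ surjective}}\ \frac1n\#\{i:\omega(\widehat z_i)\ne z_i\}.$$

It vanishes exactly when the estimated partition refines the true one.

**Definition 2.** The matching distance from $\xi\in\mathcal X^L$ to $\xi^*\in\mathcal X^K$ is

$$d_p(\xi,\xi^*)=\min_{\sigma:[K]\to[L]\text{ injective}}\Big(\sum_{k=1}^K\|\xi_{\sigma(k)}-\xi^*_k\|^p\Big)^{1/p}.$$

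Theorems 1–3 below carry the same numbers as in [9].

### 2.1 Distance to true centers

Fix $\delta>0$ and any vector of "true centers" $\xi^*\in\mathcal X^K$ such that

$$\|\xi_k^*-\xi^*_{k'}\|\ge\delta\quad\text{for all }k\ne k'.\tag{2}$$

**Theorem 1** (Exact recovery). *Suppose that Assumption 1 and (2) hold, and that $\max_i\|x_i-\xi^*_{z_i}\|\le\eta$ for some $\eta>0$. Then*

$$\frac\delta\eta>\frac{2(1+\kappa)}{\pi_{\min}^{1/p}}+4\quad\Longrightarrow\quad\operatorname{Miss}(z,\widehat z)=0,\qquad d_p(\widehat\xi,\xi^*)\le\frac{(1+\kappa)\eta}{\pi_{\min}^{1/p}}.$$

When the deviations are controlled only on average, a small fraction of the points may be misclassified.

**Theorem 2** (Approximate recovery). *Suppose that Assumption 1 and (2) hold, and that $(\frac1n\sum_i\|x_i-\xi^*_{z_i}\|^p)^{1/p}\le\varepsilon$ for some $\varepsilon>0$. If*

$$\frac\delta\varepsilon>\frac{2(1+\kappa)}{\pi_{\min}^{1/p}},\tag{3}$$

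*then $d_p(\widehat\xi,\xi^*)\le(1+\kappa)\varepsilon/\pi_{\min}^{1/p}$ and*

$$\operatorname{Miss}(z,\widehat z)\le2^p(1+\kappa)^p\Big(\frac\varepsilon\delta\Big)^p.\tag{4}$$

### 2.2 Distance to fake centers

A true cluster may be better described by several "fake" centers than by one. Separation is then needed only between centers that represent different true clusters.

**Theorem 3** (Approximate recovery, II). *Suppose that Assumption 1 holds. Let $\widetilde\xi\in\mathcal X^L$, $\widetilde z\in[L]^n$ and $\widetilde\omega:[L]\to[K]$ satisfy $\widetilde\omega(\widetilde z_i)=z_i$ for all $i$. Let $\varepsilon,\delta>0$ be such that*

$$\Big(\frac1n\sum_{i=1}^n\|x_i-\widetilde\xi_{\widetilde z_i}\|^p\Big)^{1/p}\le\varepsilon,\qquad\|\widetilde\xi_\ell-\widetilde\xi_{\ell'}\|\ge\delta\ \text{ whenever }\widetilde\omega(\ell)\ne\widetilde\omega(\ell').\tag{5}$$

*Then (3) implies (4).*

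**Remark 1.** The published versions of Theorems 2 and 3 fix $c>2$ and assume (3) with $c$ in place of $2$. They conclude that $\operatorname{Miss}(z,\widehat z)<Kc^p(1+\kappa)^p(\varepsilon/\delta)^p$, with the same center bound in Theorem 2. Since $2^p<Kc^p$, the statements above imply the published ones, including the strict inequality. For Euclidean k-means with $L=K$, a bound without the factor $K$ is already in [6].

### 2.3 Distance to separated sets

The three theorems are instances of the following statement, in which the estimated centers are arbitrary.

**Theorem 4.** *Let $A_1,\dots,A_K\subset\mathcal X$ be nonempty sets such that $\|a-a'\|\ge\delta$ whenever $a\in A_k$, $a'\in A_{k'}$ and $k\ne k'$. Let $\widehat\xi\in\mathcal X^L$ have nearest-center labels $\widehat z$, and put $s_i=\operatorname{dist}(x_i,A_{z_i})$. Suppose that $\Delta$ satisfies*

$$|s|_p+\widehat Q(\widehat\xi)\le\Delta\qquad\text{and}\qquad\gamma:=\frac{\Delta}{\pi_{\min}^{1/p}}<\frac\delta2.$$

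*Then*

*(a) $\operatorname{Miss}(z,\widehat z)\le(2\Delta/\delta)^p$.*

*If $A_k=\{\xi_k^*\}$ for every $k$, then also*

*(b) $d_p(\widehat\xi,\xi^*)\le\gamma$;*

*(c) $\operatorname{Miss}(z,\widehat z)\le\frac1n\#\{i:4s_i+2\gamma\ge\delta\}$.*

The proofs use $\|x-y\|$ only as a distance, so Theorems 1–4 hold in any metric space.

## 3 The price of overfitting

We record two consequences of Theorem 4 and then compare the cases $L=K$ and $L>K$. Nothing in this section is needed for Theorems 1–4.

**Example 1** (Manifold clusters). Suppose that the true clusters lie on sets $A_1,\dots,A_K$, such as curves or submanifolds, at pairwise distance at least $\delta$. Then $s=0$, and part (a) gives $\operatorname{Miss}(z,\widehat z)\le(2\widehat Q(\widehat\xi)/\delta)^p$ whenever the right side is below $\pi_{\min}$. The bound depends on the algorithm only through the cost it attains.

**Example 2** (Mixtures). Fix the labels and let $x_i=\xi^*_{z_i}+w_i$, where the $w_i$ are random and (2) holds with $\delta\ge4(1+\kappa)\varepsilon/\pi_{\min}^{1/p}$. Let $E$ be the event that Assumption 1 holds and $\frac1n\sum_i\|w_i\|^p\le\varepsilon^p$. On $E$, we can take $\Delta=(1+\kappa)\varepsilon$, as in the proof of Theorem 2. Then $2\gamma\le\delta/2$, and part (c) gives

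$$\mathbb E\big[\operatorname{Miss}(z,\widehat z)\,1_E\big]\le\max_i\mathbb P(\|w_i\|\ge\delta/8).$$

If the $\|w_i\|$ have uniformly sub-Gaussian tails, this decays exponentially in $\delta^2$ for every $L\ge K$.

In part (c), overfitting costs exactly a factor of two in the coefficient of $s_i$.

**Proposition 1.** *(i) If $L=K$, Theorem 4(c) holds with $2s_i$ in place of $4s_i$. Consequently, Theorem 1 holds with the additive constant $2$ in place of $4$.*

*(ii) Let $0<C<4$. With $Cs_i$ in place of $4s_i$, Theorem 4(c) fails for some data in $\mathbb R$ with $K=2$ and $L=3$, and some $\widehat\xi$ satisfying Assumption 1 with $\kappa=2$.*

Part (i) recovers the threshold for $L=K$ stated in [9, Example 1].

## 4 Proofs

*Proof of Theorem 4.* Let $D(k,\ell)=\operatorname{dist}(\widehat\xi_\ell,A_k)$ and $e_i=D(z_i,\widehat z_i)$, and choose

$$\omega(\ell)\in\operatorname*{argmin}_{k\in[K]}D(k,\ell),\qquad\sigma(k)\in\operatorname*{argmin}_{\ell\in[L]}D(k,\ell).$$

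By the triangle inequality, $D(k,\ell)+D(k',\ell)\ge\delta$ for $k\ne k'$. Hence

$$D(k,\ell)<\delta/2\quad\Longrightarrow\quad\omega(\ell)=k.\tag{6}$$

The choice of $\sigma$ and the triangle inequality give $D(z_i,\sigma(z_i))\le e_i\le s_i+\|x_i-\widehat\xi_{\widehat z_i}\|$. Averaging $p$th powers over $i$ and using Minkowski's inequality on the right, we get

$$\pi_{\min}\sum_{k=1}^KD(k,\sigma(k))^p\ \le\ \frac1n\sum_{i=1}^ne_i^p\ \le\ \Delta^p.\tag{7}$$

In particular, $D(k,\sigma(k))\le\gamma<\delta/2$, so (6) gives $\omega(\sigma(k))=k$ for every $k$. Thus $\sigma$ is injective and $\omega$ is surjective. Using this $\omega$ in Definition 1 and applying (6) again,

$$\operatorname{Miss}(z,\widehat z)\le\frac1n\#\{i:e_i\ge\delta/2\}.\tag{8}$$

Part (a) follows from (7), (8) and Markov's inequality. When $A_k=\{\xi^*_k\}$, part (b) follows from (7) by using $\sigma$ in Definition 2. Part (c) follows from (8), because $\widehat\xi_{\widehat z_i}$ is an estimated center nearest to $x_i$, and so

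$$e_i\ \le\ s_i+\|x_i-\widehat\xi_{\widehat z_i}\|\ \le\ s_i+\|x_i-\widehat\xi_{\sigma(z_i)}\|\ \le\ 2s_i+\gamma.\tag{9}$$

This completes the proof. □

*Proof of Theorems 1 and 2.* Take $A_k=\{\xi_k^*\}$, and for Theorem 1 set $\varepsilon=\eta$. Then $\widehat Q(\xi^*)\le|s|_p\le\varepsilon$. Repeating a coordinate of $\xi^*$ gives a vector in $\mathcal X^L$ with the same cost, so Assumption 1 yields

$$\widehat Q(\widehat\xi)\le\kappa\,\widehat Q(\xi^*)\le\kappa\varepsilon.\tag{10}$$

We may therefore take $\Delta=(1+\kappa)\varepsilon$. The separation condition of Theorem 2 reads $\delta>2\gamma$, and its conclusions are (a) and (b). That of Theorem 1 reads $\delta>2\gamma+4\eta$. Since $s_i\le\eta$, the set in (c) is then empty, and (b) gives the center bound. □

*Proof of Theorem 3.* Take $A_k=\{\widetilde\xi_\ell:\widetilde\omega(\ell)=k\}$. Since $\widetilde\xi_{\widetilde z_i}\in A_{z_i}$ for every $i$, these sets are nonempty. By (5), they are $\delta$-separated and $|s|_p\le\varepsilon$. Also, $\widehat Q(\widehat\xi)\le\kappa\widehat Q(\widetilde\xi)\le\kappa\varepsilon$. Apply (a) with $\Delta=(1+\kappa)\varepsilon$. □

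**Remark 2.** Zhang and Amini also consider an alternative assumption (b′), under which $\widehat\xi$ costs no more than a $\kappa$-approximate solution with $K$ centers. This implies (10) directly, so Theorems 1 and 2 hold under (b′) as well.

*Proof of Proposition 1.* (i) When $L=K$, the maps $\omega$ and $\sigma$ are inverse bijections. If $k:=\omega(\widehat z_i)\ne z_i$, then $\widehat z_i=\sigma(k)$, and (9) gives

$$\delta\le D(z_i,\widehat z_i)+D(k,\widehat z_i)=e_i+D(k,\sigma(k))\le2s_i+2\gamma.$$

The claim about Theorem 1 follows as before.

(ii) Choose $t\in(0,1)$ with $C(2-t)<4$. Place $m$ points at each of $\pm2$ and one point at each of $\pm t$, and label the $n=2m+2$ points by their signs. Take $\xi^*=(-2,2)$, $\delta=4$ and $\widehat\xi=(-2,0,2)$. Both $t$ and $-t$ are assigned to the center $0$, so $\operatorname{Miss}(z,\widehat z)>0$.

We have $\widehat Q(\widehat\xi)=t(2/n)^{1/p}$ and $|s|_p=(2-t)(2/n)^{1/p}$. Taking $\Delta$ to be their sum gives $\gamma=2(4/n)^{1/p}$. Since $s_i\le2-t$, for large $m$ every point satisfies $Cs_i+2\gamma<\delta$. The modified bound would therefore give $\operatorname{Miss}(z,\widehat z)=0$.

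It remains to check Assumption 1. The four locations are pairwise at least $t$ apart. For any $\xi\in\mathbb R^3$, two of them share a nearest center, and their distances $u,v$ to it satisfy $u+v\ge t$. By convexity, $n\widehat Q(\xi)^p\ge u^p+v^p\ge2(t/2)^p$. Hence $\widehat Q(\widehat\xi)\le2\widehat Q(\xi)$. □
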